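# The reach of unsupervised ground metric learning with tree-Wasserstein distance in a Gaussian two-tree model

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised ground metric learning uses a metric on features to improve a metric on samples, and conversely. In its tree version, two trees are rebuilt from tree-Wasserstein distances, and they are observed to get deeper as this "meta-iteration" is repeated. We study how deep they can get in a model with two hidden balanced $b$-ary trees, unit Gaussian noise and a prescribed interaction strength for each pair of levels.

Suppose that, at every resolution of the other tree, each level is weaker than the one above it by a large enough absolute constant. We show that a variant of the meta-iteration then recovers both trees, with high probability, down to the least fixed point of an explicit map on pairs of depths. It takes $\mathcal O(b\,nm\log^2(nm))$ operations on an $n\times m$ matrix. Conversely, suppose also that $b$ is a power of two and that no level appears, at any resolution, with positive energy below that of one noise entry. Then, in the worst case, polynomials of degree $D$ cannot pass the same fixed point, up to a factor $\mathrm{poly}(b,D,\log nm)$ in signal strength. This holds even in cases where exhaustive search recovers everything.

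Finally, we give a random $n\times n$ dataset on which our algorithm recovers $\sqrt n$ clusters exactly with high probability. Every method that uses only the Euclidean geometry of the samples resolves at most $\mathrm{polylog}(n)$ groups on it, whatever its running time.

## 1 Introduction

A clustering algorithm can only separate samples that its distance separates. Unsupervised ground metric learning looks for a better distance in the data matrix itself. A geometry on the features defines transport distances between samples, these define transport distances between features, and so on (Huizing et al., 2022). No new data enter this loop. What can it find that could not be found directly, and where does it have to stop?

To see why it might help, take two subtypes of cell whose expression differs slightly, upwards on some gene modules and downwards on others. Gene by gene, the difference is lost in the noise. Summed over each module, it is visible, so knowing the modules separates the subtypes. Sums over the new subtypes may then divide the modules further, which may expose finer subtypes.

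Düsterwald et al. (2025) report behaviour of this kind for their algorithm Tree-WSV. The trees they built from Euclidean distances were shallow. *Meta-iterations*, which rebuild the trees from the learned distances, gave deeper trees and better cell-type clusters. They left the theory of this process open.

We answer both questions in a Gaussian model with two hidden trees. The answer is again a fixed point equation, but its unknowns are the depths of the trees.

### 1.1 Previous and related work

**Tree-Wasserstein distance (TWD):** Suppose the features are the leaves of a tree. Identify each node with the set $J$ of leaves below it, and let $w_J\ge0$ be the weight of the edge above it. The Wasserstein distance between histograms $x,y$ for this ground metric is (Le et al., 2019)
$$\mathcal W(x,y)=\sum_J w_J\Big|\sum_{k\in J}(x_k-y_k)\Big|.\tag{1}$$
The tree is often built with ClusterTree, which applies the farthest-point clustering of Gonzalez (1985) recursively.

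**Unsupervised ground metric learning:** Huizing et al. (2022) and Auffenberg et al. (2025) prove existence and convergence results for regularised Wasserstein singular vectors (WSVs). Alternating between a row tree and a column tree goes back to Gavish and Coifman (2012) and Ankenman (2014). Lin et al. (2025) alternate with TWDs and show that the limit points of their regularised scheme are fixed points. These results do not say when a fixed point describes the structure underlying noisy data, or whether another algorithm could find more.

**Clustering in high dimension:** Separating two Gaussian clusters of $N$ points in dimension $d$ needs a squared separation of order $1+\sqrt{d/N}$, up to logarithms (Ndaoud, 2022). Recursive spectral splitting of one hierarchy is analysed by Balakrishnan et al. (2011). Aggregating columns to compare rows more accurately also appears in isotonic matrix estimation (Mao et al., 2020).

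**Biclustering:** The closest earlier result is that of Even et al. (2025), for one flat partition of the rows and one of the columns. They show that column structure helps low-degree algorithms to cluster the rows only if the columns can first be clustered on their own. They also show that exhaustive search can do better. Their dichotomy involves a single exchange between rows and columns, whereas ours involves an unbounded number. Their bounds track the number of clusters sharply, while ours lose powers of the branching number $b$. Luo and Gao (2024) give related lower bounds for estimating the mean matrix.

**Lower bounds for classes of algorithms:** We bound low-degree polynomials with the cumulant inequality of Schramm and Wein (2022). Such bounds are standard evidence of computational hardness, but they do not cover every efficient algorithm (Holmgren and Wein, 2021). Lower bounds for rotation-invariant methods were used in supervised learning by Ng (2004).

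### 1.2 Contributions

In the model of Section 2.1, we show that:

- If the levels are *ordered* in strength, a TWD meta-iteration makes no wrong split and reaches the least fixed point of an explicit depth map, with high probability (Theorem 2.3). It does not need to know the signal strengths, and runs in nearly linear time for fixed $b$.
- If there are also *no faint scales* and $b$ is a power of two, low-degree polynomials stop at the same point in the worst case, up to a factor $\mathrm{poly}(b,D,\log nm)$ in signal strength (Theorem 2.4). Exhaustive search can go further (Proposition 2.5 and Corollary 3.1).
- On an explicit random dataset, the meta-iteration finds $\sqrt n$ clusters, and no function of the Gram matrix of the samples resolves more than $\mathrm{polylog}(n)$ groups (Theorem 3.2). This separation is unconditional.

Our algorithm differs from Tree-WSV in three ways. It selects edge weights by a test instead of power iterations, it denoises the TWD matrix before clustering, and it extends the trees instead of rebuilding them. We prove no guarantee for the original Tree-WSV.

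## 2 Learning two hidden trees with meta-iterations

Throughout, $\ell=\log(nm)$ and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The absolute constants $\rho\le 1/32$ and $C_0,C_1,C_2$ are fixed in the appendices. None of them depends on $b$.

### 2.1 Tree depths satisfy a fixed point equation

We observe $X=M+Z\in\mathbb R^{n\times m}$, where $Z$ has independent $N(0,1)$ entries. Rows are samples and columns are features.

Fix $b\geq2$ and $P,Q\ge1$. The hidden sample tree is a sequence of partitions $\mathcal A_0,\dots,\mathcal A_P$ of the samples. The partition $\mathcal A_0$ has one cell, and *level* $p$ divides each cell of $\mathcal A_{p-1}$ into $b$ children of equal size. The cells of $\mathcal A_P$ are called *types*, and each has at least two samples attached to it as leaves. The feature tree $\mathcal B_0,\dots,\mathcal B_Q$ is defined in the same way. We write $\mathcal B_\infty$ for the partition into single features and $d_q=|\mathcal B_q|$, so that $d_q=b^q$ for $q\le Q$ and $d_\infty=m$.

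A *pattern* is a $b\times b$ matrix with entries in $[-1,1]$ and zero row and column sums, in which any two rows, and any two columns, are at $\ell_1$ distance at least $b/4$. If $b$ is a power of two, half the doubly centred Sylvester–Hadamard matrix is a pattern, with all these distances equal to $b/2$.

A *spectrum* is an array $\sigma=(\sigma_{pq})$ of non-negative numbers. The class $\mathcal M(\sigma)$ consists of the matrices
$$M=\mu\mathbf 1\mathbf 1^\top+\sum_{p=1}^P\sum_{q=1}^Q\sigma_{pq}M^{(pq)}.$$
Here each block $I\times J$ with $I\in\mathcal A_{p-1}$ and $J\in\mathcal B_{q-1}$ has its own arbitrary pattern. This pattern gives the value of $M^{(pq)}$ on the product of each child of $I$ with each child of $J$. For large $\mu$, all rows of $M$ are histograms with the same total mass. We therefore apply (1) to the noisy rows without normalising them.

The strength of sample level $p$, seen at feature resolution $q$, is
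$$s_{p,q}=\Big(\sum_{q'\le q}\sigma_{pq'}^2\Big)^{1/2},\qquad q\in\{1,\dots,Q,\infty\},$$
where $s_{p,\infty}=s_{p,Q}$ and $s_{P+1,q}=0$. Exchanging samples and features gives the strengths $\tilde s_{q,p}$. Every definition and statement below has such a symmetric version.

**Definition 2.1.** The spectrum is *ordered* if $s_{p+1,q}\le\rho s_{p,q}$ and $\tilde s_{q+1,p}\le\rho\tilde s_{q,p}$ for all $p,q$. Sample level $p$ is *$L$-visible from $q$* if
$$m\,s_{p,q}^2\ \ge\ L\Big(1+\sqrt{b^p d_q/n}\Big).\tag{2}$$

Ordering says that finer splits are weaker than coarser ones. Since $\rho$ does not depend on $b$, for large $b$ the strength need only fall as a small power of the number of cells. In (2), a coarser resolution loses signal on the left but lowers the dimension on the right. The raw resolution $q=\infty$ needs no feature tree and has the largest dimension.

Let $F_L(q)$ be the largest $p\ge0$ such that each of the sample levels $1,\dots,p$ is $L$-visible from some element of $\{1,\dots,q\}\cup\{\infty\}$. Define $\tilde F_L(p)$ symmetrically, and consider
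$$p=F_L(q),\qquad q=\tilde F_L(p).\tag{3}$$
Both maps are non-decreasing. Iterating them from $(0,0)$ therefore gives the least solution $(p_L,q_L)$ of (3).

Call $(p,q)$ *$L$-closed* if sample level $p+1$ is $L$-visible from no element of $\{1,\dots,q\}\cup\{\infty\}$, and symmetrically for feature level $q+1$. The pair $(p_L,q_L)$ is $L$-closed. Any $L$-closed pair satisfies $F_L(q)\le p$ and $\tilde F_L(p)\le q$. By induction along the iteration,
$$(p,q)\text{ is }L\text{-closed}\quad\Longrightarrow\quad p\ge p_L\text{ and }q\ge q_L.\tag{4}$$

### 2.2 Meta-iterations reach the least fixed point

We first split the noise in the standard way. Draw an independent copy $Z'$ of $Z$, and set $X^{(1)}=(X+Z')/\sqrt2$ and $X^{(2)}=(X-Z')/\sqrt2$. These are independent, with mean $M/\sqrt2$ and unit Gaussian noise.

Let $I$ be a set of $N$ samples and $\mathcal J$ a partition of the features into $d$ cells. In (1), put $w_J=|J|^{-1/2}$ for $J\in\mathcal J$ and give all other edges weight zero. Let $\mathcal W^{(j)}$ be the resulting matrix of TWDs between the rows of $X^{(j)}$ in $I$. With $H=\mathrm{Id}-\mathbf 1\mathbf 1^\top/N$, define
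$$K^{(j)}=-\tfrac12H\mathcal W^{(j)}H-\frac d{\sqrt\pi}H,\qquad \nu=\ell+\sqrt{d\ell/N}.$$

**Test$(I,\mathcal J)$** passes if $\operatorname{tr}K^{(1)}\ge C_1b^2N\nu$. It asks whether the average TWD in $I$ is significantly larger than for pure noise.

**Split$(I,\mathcal J)$** sets $r=C_0b$ and $\lambda=4\operatorname{tr}K^{(1)}/r$. By subspace iteration on $K^{(1)}$ (Section 2.4), it finds a matrix $U$ with at most $r+2$ orthonormal columns such that
$$\|(\mathrm{Id}-UU^\top)K^{(1)}\|\le2\varsigma_{r+1}(K^{(1)}),\tag{5}$$
where $\varsigma_j$ is the $j$th singular value. It represents sample $i$ by the $i$th column of
$$(U^\top K^{(1)}U+\lambda\,\mathrm{Id})^{-1/2}\,U^\top K^{(2)}.\tag{6}$$
It returns the farthest-point clustering of these vectors with $b$ centres.

> **Algorithm 1: Growing two trees with TWD**
>
> **Input:** dataset $X$ and branching number $b$.
>
> Form $X^{(1)},X^{(2)}$, and start each tree with a single cell.
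>
> **Repeat:**
> 1. Let $\mathcal J$ run through the partitions at depths $1,2,\dots$ of the current feature tree, and then the partition into single features. Stop at the first $\mathcal J$, if any, for which every bottom cell $I$ of the sample tree passes Test$(I,\mathcal J)$.
> 2. If there is such a $\mathcal J$, add a level to the sample tree by applying Split$(I,\mathcal J)$ to every bottom cell.
> 3. Do the same with samples and features exchanged.
>
> **Until** neither tree grows.

Set $L_*=C_2b^4\ell^2$.

**Proposition 2.2.** *Let $M\in\mathcal M(\sigma)$, $1\le p\le P+1$, $I\in\mathcal A_{p-1}$ and $q\in\{1,\dots,Q,\infty\}$. Suppose that*
$$\sum_{p'>p}s_{p',q}\le2\rho\,s_{p,q}.\tag{7}$$
*Then the following hold with probability at least $1-(nm)^{-4}$.*

1. *If Test$(I,\mathcal B_q)$ passes, then $s_{p,q}>0$ and Split$(I,\mathcal B_q)$ returns the children of $I$.*
2. *If level $p$ is $L_*$-visible from $q$, then the test passes.*

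**Proof:** *Appendix A.* ∎

**Theorem 2.3.** *Let $\sigma$ be ordered and $M\in\mathcal M(\sigma)$. With probability at least $1-1/(nm)$, Algorithm 1 stops after $\mathcal O(b\,nm\,\ell^2)$ arithmetic operations and returns exactly $\mathcal A_0,\dots,\mathcal A_{\hat p}$ and $\mathcal B_0,\dots,\mathcal B_{\hat q}$, for some $\hat p\ge p_{L_*}$ and $\hat q\ge q_{L_*}$.*

**Proof:** Ordering implies (7) for all $p,q$. There are at most $4nm$ pairs consisting of a true cell of one tree and a true resolution of the other. With the stated probability, the conclusions of Proposition 2.2 hold for all these pairs at once.

On this event, by induction, the algorithm only examines such pairs and only adds true levels. In particular, reusing the data creates no dependence problem. When the algorithm stops, part 2 of the proposition shows that $(\hat p,\hat q)$ is $L_*$-closed. Now apply (4). The operations are counted in Section 2.4. ∎

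### 2.3 Low-degree polynomials stop at the same fixed point

Algorithm 1 changes one tree at a time and discards the signal below the current resolution. One might hope to get past a closed pair by estimating both next levels jointly, or by using deeper levels. We show that low-degree polynomials cannot do so.

Say that $\sigma$ has *no faint scales* if each of the numbers $ms_{p,q}^2$ and $n\tilde s_{q,p}^2$ is either zero or at least $1$.

**Theorem 2.4.** *Let $b$ be a power of two, and let $\sigma$ be ordered with no faint scales. Let $0<\eta\le1/2$, and let $(p,q)$ be $\eta$-closed with $p<P$. Then there is a prior on the trees and on $M\in\mathcal M(\sigma)$ with the following properties.*

1. *The partitions $\mathcal A_0,\dots,\mathcal A_p$ and $\mathcal B_0,\dots,\mathcal B_q$ are deterministic.*
2. *For two fixed samples in one cell of $\mathcal A_p$, the event $E$ that they lie in the same child has probability $1/b$.*
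3. *Every non-constant polynomial $f$ of degree at most $D$ satisfies*
$$\operatorname{Corr}\big(f(X),\mathbf 1_E\big)^2\le C\,b^3D^9\ell^3\,\eta.$$

**Proof:** *Appendix B.* ∎

To compare the two theorems, fix a small $\gamma>0$ and take $\eta=\gamma/(Cb^3D^9\ell^3)$. If $p_\eta<P$, polynomials of degree $D$ have squared correlation at most $\gamma$ with level $p_\eta+1$ in the worst case. This is so even when they are given both trees down to $(p_\eta,q_\eta)$.

On the other hand, $\eta$-visibility for $\sigma$ is the same as $L_*$-visibility for $\sqrt{L_*/\eta}\,\sigma$. Algorithm 1 therefore recovers everything down to $(p_\eta,q_\eta)$ once the signal is multiplied by $\sqrt{L_*/\eta}=\mathrm{poly}(b,D,\ell)$. This factor is polylogarithmic whenever $b$ and $D$ are.

The barrier need not be statistical. If the last level of each tree is sufficiently visible from the other tree, both trees can be found, whether or not the iteration of (3) gets there. The first step of the proof is a simple form of the exhaustive biclustering result of Even et al. (2025).

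**Proposition 2.5.** *Let $\sigma$ be ordered, let $M\in\mathcal M(\sigma)$, and suppose that*
$$\min\big(ms_{P,Q}^2,\ n\tilde s_{Q,P}^2\big)\ge L_*\Big(1+\sqrt{b^{P+Q}/\min(n,m)}\Big).$$
*Then an exhaustive search, given $b,P,Q$, recovers both trees completely with probability at least $1-2/(nm)$.*

**Proof:** *Appendix C.* ∎

### 2.4 Computational complexity and speed-ups

The TWD matrices are never formed. Each is an $\ell_1$ distance matrix on $N$ points in $\mathbb R^d$. After sorting each coordinate, prefix sums multiply it by a vector in $\mathcal O(Nd)$ operations (Indyk and Silwal, 2022). One such product gives $\operatorname{tr}K^{(1)}$. Since $\sum_qd_q\le3m$, all the tests in one meta-iteration cost $\mathcal O(nm\ell)$.

To obtain (5), take $U=\mathrm{Id}$ if $N<r+2$. Otherwise write $K=K^{(1)}$, and let the columns of $U$ span the range of $K^j\Omega$, where $j$ is odd and $\Omega$ is an $N\times(r+2)$ Gaussian matrix. With $\Pi=\mathrm{Id}-UU^\top$, Halko et al. (2011, Theorem 1.1 and Proposition 8.6) give
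$$\mathbb E\|\Pi K^j\|\le5N\varsigma_{r+1}(K)^j,\qquad\|\Pi K\|\le\|\Pi K^j\|^{1/j}.$$
By Markov's inequality, some $j=\mathcal O(\ell)$ gives (5) with probability at least $1-(nm)^{-5}$.

Adding a level therefore costs $\mathcal O(b\,nm\,\ell)$. There are at most $P+Q+1=\mathcal O(\ell)$ meta-iterations, which gives the bound in Theorem 2.3.

## 3 Results on toy datasets

### 3.1 Dataset construction

Let $b$ be a fixed power of two, $Q=P$ and $n=m=b^{2P}$, so that each tree has $\sqrt n$ types. Define $a>0$ by $na^2=2L_*$, and put $a_p=(2/\rho)^{P-p}a$. We consider three spectra, with all unlisted entries equal to zero.

- **Diagonal:** $\sigma_{pp}=a_p$ for $1\le p\le P$.
- **Staircase:** $\sigma_{11}=a_1$, and $\sigma_{p,p-1}=\sigma_{p-1,p}=a_p$ for $2\le p\le P$.
- **Flat staircase:** $b=2$, $\sigma_{11}=Pa/\rho$, and $\sigma_{p,p-1}=\sigma_{p-1,p}=a$ for $2\le p\le P$.

In the flat staircase, each pattern is $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ times an independent uniform sign, and the rows and columns are in uniformly random order. The name is borrowed from Abbe et al. (2022), where a different kind of structure is learned one step at a time.

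### 3.2 Results

The first two spectra are ordered and have no faint scales. They give each level the same total strength up to a factor $\sqrt2$. They differ in where that strength is visible from.

**Corollary 3.1.** *For large $P$, Algorithm 1 recovers both trees completely for the staircase spectrum, with probability at least $1-n^{-2}$. For the diagonal spectrum, exhaustive search does so with probability at least $1-2n^{-2}$. However, under the prior of Theorem 2.4, all polynomials of degree at most $n^{1/50}$ have correlation $o(1)$ with its last level.*

**Proof:** In the staircase, level $1$ is $L_*$-visible from $\infty$, and each level $p\ge2$ is $L_*$-visible from $p-1$. Hence $(p_{L_*},q_{L_*})=(P,P)$.

The diagonal spectrum satisfies the hypothesis of Proposition 2.5. It also has $s_{P,q}=0$ for $q<P$, and $ns_{P,\infty}^2=2L_*<n^{-1/5}(1+n^{1/4})$ for large $P$. So $(P-1,P-1)$ is $n^{-1/5}$-closed, and Theorem 2.4 applies. ∎

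The flat staircase shows what is lost without a ground metric. Applied to the rows of $X$, $k$-means, PCA, Gaussian kernel methods, Euclidean or cosine neighbour graphs and Euclidean ClusterTree all see the data only through $XX^\top$.

We allow more than this. Let $\Pi_q$ be the projection that averages over the cells of $\mathcal B_q$, and let
$$\mathcal D_q=(\mathcal B_1,\dots,\mathcal B_q,\ X\Pi_q,\ XX^\top).$$
These data determine the Euclidean geometry of the samples. They also determine every TWD on the true feature tree cut at depth $q$.

**Theorem 3.2.** *Consider the flat staircase with $P\ge3$.*

1. *Algorithm 1 recovers both trees completely with probability at least $1-n^{-2}$.*
2. *Let $q\ge1$ and $q+2\le p\le P$. Consider the law of $\mathcal D_q$ given that samples $1$ and $2$ have the same type, and its law given that they first separate at level $p$. These laws are at total variation distance at most $C\ell^{5/2}2^{-q/2}$.*

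**Proof:** *Appendix D.* ∎

Take $2^q$ of order $\ell^7$. Then no Euclidean method can tell, with advantage more than $\mathcal O(1/\ell)$, whether two samples have the same type or separate at a given level below the first $\mathcal O(\log^7n)$ groups. Algorithm 1 finds all $\sqrt n$ types.

For larger $q$, part 2 explains why the procedure is repeated. Even with the exact feature tree to depth $q$, no use of its TWDs and the Euclidean geometry reveals a sample level beyond $q+1$.

## 4 Conclusions and perspectives

In the Gaussian two-tree model, ground metric learning helps because each tree lowers the dimension in which the next level of the other tree has to be found. For ordered spectra without faint scales, and $b$ a power of two, the least solution of (3) describes both the reach of this process and the worst-case reach of low-degree polynomials, up to the stated factor in signal strength.

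Several questions remain. A faint scale can give weak information about many labels without determining any of them, so methods with soft assignments may go further in that case. We have not treated unbalanced trees or count noise. It is also open whether the weights found by the Tree-WSV power iterations select the useful resolution as well as our test does.

## References

- Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *COLT*.
- Ankenman, J. (2014). *Geometry and analysis of dual networks on questionnaires*. PhD thesis, Yale University.
- Auffenberg, J., Bresch, J., Melnyk, O. and Steidl, G. (2025). Unsupervised ground metric learning. arXiv:2507.13094.
- Balakrishnan, S., Xu, M., Krishnamurthy, A. and Singh, A. (2011). Noise thresholds for spectral clustering. *NeurIPS*.
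- Düsterwald, K. M., Hromadka, S. and Yamada, M. (2025). Fast unsupervised ground metric learning with tree-Wasserstein distance. *ICLR*. arXiv:2411.07432.
- Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
- Gavish, M. and Coifman, R. R. (2012). Sampling, denoising and compression of matrices by coherent matrix organization. *Appl. Comput. Harmon. Anal.* 33.
- Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38.
- Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.
- Holmgren, J. and Wein, A. S. (2021). Counterexamples to the low-degree conjecture. *ITCS*.
- Huizing, G.-J., Cantini, L. and Peyré, G. (2022). Unsupervised ground metric learning using Wasserstein singular vectors. *ICML*.
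- Indyk, P. and Silwal, S. (2022). Faster linear algebra for distance matrices. *NeurIPS*.
- Le, T., Yamada, M., Fukumizu, K. and Cuturi, M. (2019). Tree-sliced variants of Wasserstein distances. *NeurIPS*.
- Lin, Y.-W. E., Coifman, R. R., Mishne, G. and Talmon, R. (2025). Joint hierarchical representation learning of samples and features via informed tree-Wasserstein distance. *NeurIPS*. arXiv:2501.03627.
- Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* 52.
- Mao, C., Pananjady, A. and Wainwright, M. J. (2020). Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.* 48.
- Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.
- Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
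- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Proof of Proposition 2.2

The standard concentration inequalities and net arguments used in the appendices are in Vershynin (2018). Write $N=|I|$, $d=d_q$, $K=K^{(1)}$ and
$$t=s_{p,q}\sqrt{m/(2d)},\qquad S=d\min(t,t^2).$$
For $i\in I$ and $J\in\mathcal B_q$, let
$$Y_{iJ}=|J|^{-1/2}\sum_{k\in J}X^{(1)}_{ik}=y_{iJ}+g_{iJ},$$
where $y_{iJ}$ is the mean and the $g_{iJ}$ are independent $N(0,1)$ variables.

We use the Hilbert space embedding behind the energy distance (Székely and Rizzo, 2013). The map $\phi(y)=\mathbf 1_{(-\infty,y]}-\mathbf 1_{(-\infty,0]}\in L^2(\mathbb R)$ satisfies $\|\phi(y)-\phi(y')\|^2=|y-y'|$. Write
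$$(\phi(Y_{iJ}))_J=\bar\phi_i+\xi_i\in L^2(\mathbb R)^d,$$
where $\bar\phi_i$ is the mean. Then $\mathcal W^{(1)}$ is the matrix of squared distances between these vectors. The $\xi_{iJ}$ are independent and centred. Comparing with an independent copy of $Y_{iJ}$ gives
$$\mathbb E\|\xi_{iJ}\|^2=1/\sqrt\pi,\qquad\|\xi_{iJ}\|^2\le|g_{iJ}|+1.\tag{8}$$
Taking the expectation of $\mathcal W^{(1)}_{ij}$ for $i\ne j$ now gives
$$\|\bar\phi_i-\bar\phi_j\|^2=\sum_J\psi(y_{iJ}-y_{jJ}),\qquad\psi(x)=\mathbb E|x+\sqrt2g|-2/\sqrt\pi,$$
where $g\sim N(0,1)$. The function $\psi$ is even, convex and $1$-Lipschitz, with $\psi(0)=0$. Its second derivative is twice the $N(0,2)$ density. Hence
$$c\min(|x|,x^2)\le\psi(x)\le\min(|x|,x^2).\tag{9}$$

**Lemma A.1.** *If $S=0$, all the $\bar\phi_i$ coincide. Otherwise, for small enough $\rho$,*

- *$\|\bar\phi_i-\bar\phi_j\|^2\le4\rho S$ if $i,j$ lie in the same child of $I$;*
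- *$c_0S\le\|\bar\phi_i-\bar\phi_j\|^2\le9S$ if they lie in different children,*

*where $c_0>0$ is an absolute constant that does not depend on $\rho$.*

**Proof:** For fixed $i$, the function $k\mapsto M^{(p'q')}_{ik}$ is constant on the cells of $\mathcal B_{q'}$ and has mean zero on each cell of $\mathcal B_{q'-1}$. Averaging over the cells of $\mathcal B_q$ therefore removes the terms with $q'>q$ and keeps the others. Terms with $p'<p$ agree for $i,j\in I$. Thus, for $k\in J$,
$$y_{iJ}-y_{jJ}=\sqrt{\frac m{2d}}\sum_{p'\ge p}f_{p'}(k),\qquad f_{p'}(k)=\sum_{q'\le q}\sigma_{p'q'}\big(M^{(p'q')}_{ik}-M^{(p'q')}_{jk}\big).$$
If $S=0$, this vanishes by (7).

For a uniformly random $k$, the terms of $f_{p'}$ are martingale differences bounded by $2\sigma_{p'q'}$. Orthogonality and Azuma's inequality give
$$\|f_{p'}\|_{L^2}\le2s_{p',q},\qquad \|f_{p'}\|_{L^4}\le Cs_{p',q}.$$
By (7), $\sum_{p'>p}f_{p'}$ has $L^2$ norm at most $4\rho s_{p,q}$.

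If $i,j$ lie in the same child, then $f_p=0$. The root mean square of $y_{iJ}-y_{jJ}$ over $J$ is at most $4\rho t$, and (9) gives the first claim.

If they lie in different children, the root mean square is at most $3t$, which gives the upper bound $9S$. By the definition of a pattern, the term of $f_p$ with index $q'$ has $L^2$ norm at least $\sigma_{pq'}/4$. Hence $\|f_p\|_{L^2}\ge s_{p,q}/4$. Hölder's inequality $\|f\|_{L^2}^3\le\|f\|_{L^1}\|f\|_{L^4}^2$ gives $\|f_p\|_{L^1}\ge cs_{p,q}$. For small $\rho$, the mean of $|y_{iJ}-y_{jJ}|$ over $J$ is therefore at least $ct/2$. Jensen's inequality and (9) give the lower bound. ∎

Let $\Phi,\Xi:L^2(\mathbb R)^d\to\mathbb R^N$ be the operators with rows $\bar\phi_i-N^{-1}\sum_j\bar\phi_j$ and $\xi_i$ respectively. Put $G=\Phi\Phi^*$. Then
$$K-G=\Phi\Xi^*H+H\Xi\Phi^*+H\Big(\Xi\Xi^*-\frac d{\sqrt\pi}\mathrm{Id}\Big)H.\tag{10}$$
We have $\operatorname{tr}G=\frac1{2N}\sum_{i,j}\|\bar\phi_i-\bar\phi_j\|^2$. When $S>0$, at least half of the ordered pairs lie in different children. In all cases Lemma A.1 gives
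$$cNS\le\operatorname{tr}G\le CNS.\tag{11}$$

**Lemma A.2.** *For fixed unit vectors $u,v$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$|u^\top(K-G)v|\le C\Big(\sqrt{(NS+d)x}+x\Big).$$

**Proof:** The first term of (10) contributes
$$\sum_{i,J}(Hv)_i\big\langle(\Phi^*u)_J,\xi_{iJ}\big\rangle.$$
By (8), this is a sum of independent centred sub-Gaussian variables. Their variance proxies sum to at most $C\|\Phi^*u\|^2\le CNS$. Hoeffding's inequality bounds the sum by $C\sqrt{NSx}$. The second term is handled in the same way.

For the third term, by polarisation it suffices to bound $\|\Xi^*w\|^2-d/\sqrt\pi$ for a fixed unit vector $w$. We have $\|\Xi^*w\|^2=\sum_JR_J^2$, where the variables $R_J=\|\sum_iw_i\xi_{iJ}\|$ are independent and $\mathbb ER_J^2=1/\sqrt\pi$.

Reveal the $\xi_{iJ}$ one at a time, as in Yurinskii's martingale argument. By the triangle inequality, the $i$th martingale difference of $R_J-\mathbb ER_J$ is bounded in absolute value by $|w_i|(\|\xi_{iJ}\|+\mathbb E\|\xi_{iJ}\|)$. By (8), it is conditionally sub-Gaussian with variance proxy $Cw_i^2$. So $R_J$ is sub-Gaussian with an absolute constant. Bernstein's inequality bounds the deviation of $\sum_JR_J^2$ by $C(\sqrt{dx}+x)$. ∎

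**The good event.** With probability at least $1-(nm)^{-4}$, inequality (5) and the following bounds all hold:
$$|\operatorname{tr}K-\operatorname{tr}G|\le CN\nu,\tag{12}$$
$$\|K-G\|\le CN(\sqrt{S\nu}+\nu),\tag{13}$$
$$|u^\top(K^{(2)}-G)e_i|^2\le CN(S\nu+\nu^2)\quad\text{for all }i\text{ and all columns }u\text{ of }U.\tag{14}$$
For (12), the variable
$$\operatorname{tr}K=\frac1{2N}\sum_{i,j}\mathcal W^{(1)}_{ij}-\frac{(N-1)d}{\sqrt\pi}$$
has mean $\operatorname{tr}G$ and is a $\sqrt{Nd}$-Lipschitz function of $Y$, so Gaussian concentration applies. For (13), apply Lemma A.2 on a $1/4$-net of the sphere, with $x=CN\ell$. For (14), apply it to $K^{(2)}$, which is independent of $U$, with $x=C\ell$.

**The test.** Suppose the test passes. For large $C_1$, (11) and (12) give
$$\operatorname{tr}G\le2\operatorname{tr}K,\qquad cNS\le\operatorname{tr}K\le CNS,\qquad S\ge cC_1b^2\nu.\tag{15}$$
In particular $s_{p,q}>0$.

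Conversely, suppose level $p$ is $L_*$-visible from $q$. Then $dt^2\ge\frac12L_*(1+\sqrt{d/N})$, and so $dt\ge\sqrt{dL_*/2}$. Since $\nu\le\ell(1+\sqrt{d/N})\le2\ell\sqrt d$, we get $S\ge c\sqrt{C_2}\,b^2\nu$. By (11) and (12), the test passes if $C_2$ is large enough in terms of $C_1$. This proves part 2.

**The split.** Assume (15), so that $\lambda$ lies between $cNS/(C_0b)$ and $CNS/(C_0b)$. If $C_1$ is large enough in terms of $C_0$, then (13) gives $\|K-G\|\le\lambda/2$. Hence
$$\varsigma_{r+1}(K)\le\operatorname{tr}G/r+\lambda/2\le\lambda.$$
With $\Pi=\mathrm{Id}-UU^\top$, inequality (5) now gives $\|\Pi G\Pi\|\le5\lambda/2$.

Put $B=U^\top\Phi$, $\Sigma=U^\top KU+\lambda\,\mathrm{Id}$ and $T=\Sigma^{-1/2}B$. Then
$$BB^*+\tfrac12\lambda\,\mathrm{Id}\ \preceq\ \Sigma\ \preceq\ BB^*+\tfrac32\lambda\,\mathrm{Id},$$
so $\|T\|\le1$. By (14) and (15), the squared distance from the $i$th column of (6) to $T\Phi^*e_i=\Sigma^{-1/2}U^\top Ge_i$ is at most
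$$\frac2\lambda(r+2)\,CNS\nu\le\frac{CC_0^2}{C_1}S.\tag{16}$$

It remains to check that $T$ keeps the children apart. The difference between the averages of $\bar\phi_i$ over two children is $x=\Phi^*v$, for a vector $v$ with $\|v\|^2=2b/N$. By the ridge regression identity,
$$\begin{aligned}
\|x\|^2-\|Tx\|^2&\le\big\langle x,\big(\mathrm{Id}-B^*(BB^*+\tfrac32\lambda\,\mathrm{Id})^{-1}B\big)x\big\rangle\\
&=\min_z\big(\|x-B^*z\|^2+\tfrac32\lambda\|z\|^2\big).
\end{aligned}$$
The choice $z=U^\top v$ bounds the minimum by
$$\|\Phi^*\Pi v\|^2+\tfrac32\lambda\|v\|^2\le4\lambda\|v\|^2\le CS/C_0.$$

By Lemma A.1, each $\bar\phi_i$ is within $2\sqrt{\rho S}$ of the average over its child. Together with (16), this shows that columns of (6) in the same child are at distance at most
$$\big(2\sqrt\rho+CC_0/\sqrt{C_1}\big)\sqrt S,$$
while columns in different children are at distance at least
$$\big(\sqrt{c_0}-8\sqrt\rho-C/\sqrt{C_0}-CC_0/\sqrt{C_1}\big)\sqrt S.$$
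Choose $\rho$ small, then the integer $C_0$ large, then $C_1$, and finally $C_2$. Every distance within a child is then smaller than every distance between children. Farthest-point clustering picks one centre in each child and assigns every sample correctly. ∎

## B Proof of Theorem 2.4

We use Theorem 2.2 of Schramm and Wein (2022), in the latent-variable form given in Proposition 2.1 of Even et al. (2025). If $X=M+Z$ and the bounded random pair $(x,M)$ is independent of $Z$, then
$$\sup_{\deg f\le D}\frac{\mathbb E[f(X)x]^2}{\mathbb E[f(X)^2]}\le(\mathbb Ex)^2+\sum_{t=1}^D\frac1{t!}\sum_{e_1,\dots,e_t}\kappa(x,M_{e_1},\dots,M_{e_t})^2.\tag{17}$$
Here the $e_j$ run over matrix positions and $\kappa$ is the joint cumulant.

Put $N=n/b^{p+1}\ge2$. If $ms_{p+1,q'}^2$ is non-zero, it is at least $1\ge2\eta$. Since $(p,q)$ is $\eta$-closed, it follows that
$$ms_{p+1,q'}^2\le2\eta\sqrt{d_{q'}/N}\qquad\text{for }q'\in\{1,\dots,q\}\cup\{\infty\}.\tag{18}$$
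If $q<Q$, the symmetric bound holds with $\tilde N=m/b^{q+1}$. If $q=Q$, the feature tree is deterministic, and the feature shifts below and all terms that use them are absent.

**The prior on the trees.** Fix the trees down to $(p,q)$, and label children by $\mathbb Z_b$. Divide each $I\in\mathcal A_p$ into $N$ fixed groups of $b$ samples, numbered within each group by $\mathbb Z_b$. Give each group an independent uniform *shift* $u\in\mathbb Z_b$, and place its sample $j$ in child $j+u$ of $I$.

The labels at levels $p+2,\dots,P$ are a fixed function of the group, taking every value equally often among the groups in $I$. The resulting tree is balanced. Treat the features in the same way.

**The prior on the patterns.** Fix a pattern $\Theta$ and a function $\chi:\mathbb Z_b\to\{\pm1\}$ with zero sum. For a sample cell $I$ of depth at most $p$, put $I^\circ=I$ and $\chi(I)=1$. For a deeper cell, let $I^\circ$ be its ancestor in $\mathcal A_p$, and let $\chi(I)$ be the value of $\chi$ at its level-$(p+1)$ label. Define $J^\circ$ and $\chi(J)$ for feature cells symmetrically. The block $I\times J$ receives the pattern
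$$\theta_{I^\circ,J^\circ}\,\chi(I)\chi(J)\,\Theta.$$
Here $\theta_{I^\circ,J^\circ}=1$ if $I^\circ$ has depth less than $p$ and $J^\circ$ has depth less than $q$. All the other $\theta$ are independent uniform *signs*. This defines a random $M\in\mathcal M(\sigma)$. We refer to the shifts and signs together as *variables*.

Choose the two samples of the theorem in different groups of one cell of $\mathcal A_p$, and put $x=\mathbf 1_E-1/b$. Then $|x|\le1$ and $\operatorname{Var}x\ge1/(2b)$. Also, $x$ depends on two shifts and averages to zero over either of them.

**Decomposing the entries.** Up to a deterministic constant, $M_{ik}$ is a sum of at most $p+q+1\le2\ell$ terms, of the following kinds.

- For each $q'\le q$, there is a *row term* $\sum_{p'>p}\sigma_{p'q'}M_{ik}^{(p'q')}$. It depends on the shift of $i$ and on one sign $\theta_{I,J}$, with $I\in\mathcal A_p$ and $J\in\mathcal B_{q'-1}$. By ordering, it is bounded by $2s_{p+1,q'}$.
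- For each $p'\le p$, there is a symmetric *column term*.
- There is a *mixed term* $\sum_{p'>p,\,q'>q}\sigma_{p'q'}M_{ik}^{(p'q')}$. It depends on the shifts of $i$ and $k$ and on one sign $\theta_{I,J}$, with $I\in\mathcal A_p$ and $J\in\mathcal B_q$. By Cauchy–Schwarz and ordering, it is bounded by both $2\sqrt Q\,s_{p+1,\infty}$ and $2\sqrt P\,\tilde s_{q+1,\infty}$.

Different values of $q'$ or $p'$ count as different kinds, so each sign belongs to exactly one kind.

Each term averages to zero over any one of its variables, with the others fixed. This is clear for the sign. For a sample shift, it follows from the zero column sums of $\Theta$ when $p'=p+1$, and from the zero sum of $\chi$ when $p'>p+1$. Feature shifts are symmetric.

**Bounding the cumulants.** Expand each cumulant in (17) by multilinearity. The constants drop out, and Cauchy–Schwarz costs a factor $(2\ell)^t$. We are left with a sum of squares $\kappa(x,V_1,\dots,V_t)^2$, where $V_j$ is a term of a given kind at position $e_j$. Such a cumulant vanishes unless both of the following hold:

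(a) every variable that occurs does so in at least two of the $t+1$ arguments;

(b) the arguments are connected through shared variables.

Indeed, if (a) fails, every moment containing the offending argument is zero. If (b) fails, the arguments split into two independent families. In the remaining cases, the moment formula for cumulants has at most $(t+1)!$ terms, with coefficients at most $t!$ in absolute value. Hence
$$|\kappa(x,V_1,\dots,V_t)|\le(2D)^{2t}\prod_j\|V_j\|_\infty.$$

**Counting.** A *shape* records the kinds of $V_1,\dots,V_t$ and which occurrences of variables coincide. There are at most $3t+2$ occurrences, so there are at most $(2\ell)^t(5D)^{5t}$ shapes. Fix a shape satisfying (a) and (b). We choose first its signs, then its shifts, and then its positions.

*Signs.* By (b), we can visit the arguments, starting from $x$, so that each shares a variable with an earlier one. The sign of a term determines the cells of $\mathcal A_p$ or $\mathcal B_q$ in which its shifts lie. A term with a new sign must share a shift with an earlier argument, so one of the two cells indexing that sign is already determined.

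The new sign therefore has at most $b^{q'}$, $b^{p'}$ or $\max(b^p,b^q)$ choices, for a row, column or mixed term respectively. By (a), each sign is used at least twice. We can thus charge the square root of this number to each term.

*Shifts.* The two shifts of $x$ are fixed. Any other sample shift has at most $N$ choices once its cell is known, and occurs in at least two terms. We charge $\sqrt N$ to each row or mixed term. Likewise, we charge $\sqrt{\tilde N}$ to each column or mixed term.

*Positions.* Given its variables, a row term has at most $b\cdot mb^{1-q'}$ positions, and a mixed term has at most $b^2$.

Multiply these charges by $\|V_j\|_\infty^2$. By (18), a row term contributes at most
$$4s_{p+1,q'}^2\cdot b^{q'/2}\cdot\sqrt N\cdot mb^{2-q'}=4b^2\,ms_{p+1,q'}^2\sqrt{N/d_{q'}}\le8b^2\eta.$$
The same bound holds for a column term. If $q\ge p$, then, since $b^q\tilde N\le m$, a mixed term contributes at most
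$$4Qs_{p+1,\infty}^2\cdot b^{q/2}\sqrt{N\tilde N}\cdot b^2\le4Qb^2\,ms_{p+1,\infty}^2\sqrt{N/m}\le8Qb^2\eta.$$
If $p>q$, the symmetric estimate gives $8Pb^2\eta$.

Since $P+Q\le2\ell$ and $\mathbb Ex=0$, the right side of (17) is at most $\sum_{t=1}^D\beta^t$, where $\beta=Cb^2D^9\ell^3\eta$. If $\beta>1/2$, the theorem is trivial. Otherwise the sum is at most $2\beta$. Apply (17) to $f-\mathbb Ef(X)$ and divide by $\operatorname{Var}x\ge1/(2b)$. ∎

## C Proof of Proposition 2.5

Let $\Gamma$ be the right side of the hypothesis. By the proof of Lemma A.1, two rows of $M$ that first separate at level $p$ are at distance at least $\sqrt m\,(1/4-4\rho)s_{p,Q}$. So rows of different types are at squared distance at least $\Gamma/64$. The same holds for columns.

Consider partitions $\mathcal I$ of the samples and $\mathcal J$ of the features into $b^P$ and $b^Q$ cells of equal size. Let $\Pi'$ be the projection that averages a matrix over the blocks of $\mathcal I\times\mathcal J$, and let $\Pi$ be the projection for the true types. The search maximises $\|\Pi'X\|_F$. Let $h_1$ and $h_2$ be the numbers of misplaced rows and columns under the best matchings of cells to types, and put $h=h_1+h_2$.

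**Loss of signal.** For $I\in\mathcal I$, let $k_I$ be the number of its rows outside its most frequent type. Cells with a strict majority have distinct majority types, and all other cells have $|I|\le2k_I$. Hence $h_1\le2\sum_Ik_I$. It follows that
$$\mathcal E:=\|M-\Pi'M\|_F^2\ge\sum_{I\in\mathcal I}\frac1{2|I|}\sum_{i,j\in I}\|M_i-M_j\|^2\ge\frac\Gamma{128}\sum_Ik_I\ge c\,h_1\Gamma.$$
The same argument for columns gives $\mathcal E\ge ch\Gamma$.

**Noise.** The $n\times n$ averaging matrices of $\mathcal I$ and $\mathcal A_P$ differ in at most $4h_1n/b^P$ entries, each by $b^P/n$. With the corresponding bound for columns, this gives
$$\|\Pi'-\Pi\|_F^2\le8h\,b^{P+Q}/\min(n,m).$$
Also $\operatorname{tr}(\Pi'-\Pi)=0$ and $\|\Pi'-\Pi\|\le1$. Since $\Pi M=M$,
$$\|\Pi'X\|_F^2-\|\Pi X\|_F^2=-\mathcal E-2\langle M-\Pi'M,Z\rangle+\langle Z,(\Pi'-\Pi)Z\rangle.$$
By the Gaussian tail bound and the Hanson–Wright inequality, with probability at least $1-e^{-5h\ell}$ this is at most
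$$-\mathcal E+C\sqrt{\mathcal Eh\ell}+Ch\ell\Big(1+\sqrt{b^{P+Q}/\min(n,m)}\Big).$$
For $h\ge1$ and large $C_2$, this bound is negative.

There are at most $(h+1)e^{2h\ell}$ candidates with a given $h$. A union bound shows that the maximiser is $(\mathcal A_P,\mathcal B_Q)$ with probability at least $1-1/(nm)$.

By ordering, every sample level is $L_*$-visible from $Q$, and every feature level from $P$. Applying Split recursively with these two partitions recovers both trees, on the event used in the proof of Theorem 2.3. ∎

## D Proof of Theorem 3.2

**Part 1.** The flat staircase is not ordered, so we check (7) for the calls that the algorithm actually makes. For level $1$ it holds at every resolution, since
$$\sum_{p'\ge2}s_{p',q}\le\sqrt2Pa\le2\rho\sigma_{11}.$$
Level $1$ is also $L_*$-visible from $\infty$.

Now suppose both trees have been found to depth $p$, with $1\le p<P$. At resolutions $q<p$, we have $s_{p',q}=0$ for all $p'>p$. So (7) holds and the test fails. At resolution $q=p$, we have $s_{p+1,p}=a$ and all deeper strengths vanish. So (7) holds again, and level $p+1$ is $L_*$-visible because $na^2=2L_*$ and $2^{2p+1}\le n$. The scan stops there and adds the true level. The same happens for the features.

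At depth $P$, condition (7) holds and every test fails. Proposition 2.2 and the union bound from Theorem 2.3 complete the proof of part 1.

**Part 2.** We need a bound on what the Gram matrix reveals about a rank-one change in the mean. Its proof uses integration by parts along rotations, as in the Schwinger–Dyson equations of random matrix theory.

**Lemma D.1.** *Let $M$ and $M'=M+uv^\top$ be $n\times m$ matrices of operator norm at most $\Lambda$, with $m\ge2$. The laws of $XX^\top$ for $X=M+Z$ and for $X=M'+Z$ are at total variation distance at most $6\Lambda\|u\|\|v\|/\sqrt m$.*

**Proof:** The laws of $X$ itself are at distance at most $\|u\|\|v\|/2$, so we may assume $\Lambda^2\le m$. Let $F$ be a measurable function of $XX^\top$ with values in $[0,1]$. For $s\in[0,1]$, let $X$ have mean $M_s=M+suv^\top$, so that $\|M_s\|\le\Lambda$. Differentiating the Gaussian density gives
$$\frac d{ds}\mathbb EF=\operatorname{Cov}(F,u^\top Xv).$$

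Let $A$ be a skew-symmetric $m\times m$ matrix. Replacing $X$ by $Xe^{\tau A}$ leaves $F$ unchanged. Its effect on the law of $X$ is to replace $M_s$ by $M_se^{\tau A}$. Apply this to $\mathbb E[F\,u^\top XAv]$ and differentiate at $\tau=0$. Since $\langle M_sA,M_s\rangle=0$, we obtain
$$\mathbb E[F\,u^\top XA^2v]=\mathbb E\big[F\,(u^\top XAv)\,\langle M_sA,X\rangle\big].$$
Sum over $A=e_ke_l^\top-e_le_k^\top$ with $k<l$. The squares $A^2$ sum to $-(m-1)\mathrm{Id}$, so
$$(m-1)\,\mathbb E[F\,u^\top Xv]=\mathbb E[FR],\qquad R=u^\top X(X^\top M_s-M_s^\top X)v.$$
This also holds for $F=1$. Therefore
$$\Big|\frac d{ds}\mathbb EF\Big|=\frac{|\operatorname{Cov}(F,R)|}{m-1}\le\frac{\sqrt{\operatorname{Var}R}}{2(m-1)}.$$

The gradient of $R$ with respect to $X$ is
$$u(X^\top M_sv)^\top+M_sv(X^\top u)^\top-u(M_s^\top Xv)^\top-(M_sX^\top u)v^\top.$$
For any fixed $w$, we have $\mathbb E\|X^\top w\|^2\le2m\|w\|^2$. Also,
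$$\mathbb E\|M_s^\top Xv\|^2\le(\Lambda^4+\|M_s\|_F^2)\|v\|^2\le2m\Lambda^2\|v\|^2.$$
Each of the four terms of the gradient thus has mean squared Frobenius norm at most $2m\Lambda^2\|u\|^2\|v\|^2$. The Gaussian Poincaré inequality gives $\sqrt{\operatorname{Var}R}\le4\sqrt{2m}\,\Lambda\|u\|\|v\|$. Integrate over $s$ and use $m-1\ge m/2$. ∎

We couple the two conditional laws in the theorem as follows. Draw the model given that samples $1$ and $2$ have the same type. Choose $j$ uniformly among the samples that first separate from sample $2$ at level $p$, and exchange samples $1$ and $j$. Every ordering in the second event is obtained in the same number of ways, so the result has the second conditional law. By convexity of total variation, it suffices to compare the two laws given the orderings, the signs and $j$, and then to average.

The exchange adds $uv^\top$ to $M$, where $u=e_1-e_j$ and $v=(M_j-M_1)^\top$. Only sample levels at least $p$ contribute to $v$, so only feature levels at least $p-1\ge q+1$ do. Hence $\Pi_qv=0$. The feature levels are mutually orthogonal, and each contributes entries of size at most $4a$. Thus
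$$\|v\|^2\le16Pna^2.$$

The matrix $X\Pi_q$ has the same law before and after the exchange. It is independent of $X_\perp=X(\mathrm{Id}-\Pi_q)$, and
$$XX^\top=(X\Pi_q)(X\Pi_q)^\top+X_\perp X_\perp^\top.$$
Apply Lemma D.1 to $X_\perp$, written in an orthonormal basis of the range of $\mathrm{Id}-\Pi_q$. This range has dimension $n-2^q\ge n/2$. The total variation distance is therefore at most
$$C\sqrt P\,a\,\Lambda,\qquad\Lambda=\|M(\mathrm{Id}-\Pi_q)\|,$$
where $\Lambda$ is unchanged by exchanging rows.

It remains to bound $\mathbb E\Lambda$. The matrix $M(\mathrm{Id}-\Pi_q)$ is the sum of the terms $aM^{(p'q')}$ with $q'>q$ and $|p'-q'|=1$. In the orthonormal Haar bases of the two trees, $M^{(p'q')}$ is $n2^{1-(p'+q')/2}$ times a $2^{p'-1}\times2^{q'-1}$ matrix of independent signs. An $r\times r'$ matrix of independent signs has expected norm at most $C(\sqrt r+\sqrt{r'})$ (Vershynin, 2018, Theorem 4.4.5). Hence
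$$\mathbb E\Lambda\le Can\sum_{q'>q}2^{-q'/2}\le Can\,2^{-q/2}.$$
The total variation distance is at most $C\sqrt P\,na^2\,2^{-q/2}\le C\ell^{5/2}2^{-q/2}$. ∎
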